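# Duality structure gradient descent in a fixed norm: tower complexity and divergence in deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality structure gradient descent (DSGD) trains a neural network one layer at a time, and is known to drive the gradient to zero in a norm that changes with the weights. We ask what it achieves in a fixed norm: which layers are guaranteed to have small gradients at the same iterate, and after how many steps? We answer this for every depth $K$ and every set of layers. Two adjacent layers and the output layer always become nearly stationary together. If the earliest of them is layer $i<K$, the worst-case time to reach accuracy $\varepsilon$ is a tower of $K-i$ exponentials in $\Theta(1/\varepsilon)$, and tanh networks attain this bound. Sets of layers not contained in such a triple have no guarantee. In particular, DSGD always finds approximate stationary points of networks with at most three layers. With four or more layers, its gradient can tend to infinity from an open set of initial points, although the loss decreases at every step.

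## 1 Introduction

The training loss of a multi-layer network does not have a Lipschitz gradient. Its restriction to the weights of one layer does, with a constant that depends only on the later layers. Flynn [4] built the DSGD algorithm on this observation. Each iteration updates the layer that offers the largest guaranteed decrease of the loss. In batch mode, the gradient falls below $\varepsilon$ within $O(\varepsilon^{-2})$ iterations, provided that each layer's gradient is divided by the square root of its current Lipschitz bound. These bounds can grow during training, and the relation to convergence in a fixed norm is left open in [4, after Corollary 3.7].

We study a layer-by-layer version of this question. Let $g_k(t)$ be the gradient with respect to layer $k$ at iteration $t$, and let $\|\cdot\|_*$ be a fixed norm. For a nonempty set of layers $I\subseteq\{1,\dots,K\}$, define
$$\tau_I(\varepsilon)=\inf\Big\{t\ge1:\ \max_{k\in I}\|g_k(t)\|_*\le\varepsilon\Big\}.$$
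For which $I$ must this time be finite, and how large can it be? With $i=\min I$ and $\exp^{(r)}$ the $r$-fold exponential, the answer is as follows.

| Set of layers | Worst case of $\tau_I(\varepsilon)$ |
|---|---|
| $I=\{K\}$ | $O(\varepsilon^{-2})$, from [4] |
| $i<K$ and $I\subseteq\{i,i+1,K\}$ | $\exp^{(K-i)}(\Theta(1/\varepsilon))$ |
| every other $I$ | $\infty$ |

The proof has three parts.

**One exponential per layer.** While the gradient of layer $i$ is large, the greedy rule lets the norm of layer $i+1$ double only in exchange for a definite decrease of the loss. This bounds that norm by an exponential. The same argument then bounds the next layer by a double exponential, and so on.

**Slow tails.** Conversely, a layer whose weights can grow at a logarithmic profit withholds updates from the layer before it. We arrange this in all layers of a tanh network at once, using inputs spread over many scales.

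**Layers that take turns.** The upper bound does not control a layer whose norm becomes small. We construct a network in which one weight repeatedly collapses and recovers. Two non-adjacent layers then alternate in carrying a large gradient.

### 1.1 Outline

Section 2 gives an example with iterated-logarithm convergence. Section 3 contains the upper bound (Theorem 3.2). Section 4 contains the matching lower bound (Theorem 4.1) and the divergence result (Theorem 4.2). Section 5 is a discussion. The longer proofs are in the appendix.

### 1.2 Related work

The selection rule of DSGD is a Gauss–Southwell–Lipschitz rule. When the block Lipschitz constants are fixed, such rules have better guarantees than selecting the largest gradient [7, 8]. Remark 3.4 shows that the comparison is reversed here. Block constants that depend on the other blocks also appear in PALM [2], whose analysis assumes that these constants and the iterates stay bounded. Recent layer-wise non-Euclidean methods such as Drop-Muon [5] are analyzed under layer-wise smoothness or $(L^0,L^1)$-smoothness with fixed constants.

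Mu and Klabjan [6] prove a fixed-norm guarantee for general feedforward networks without assuming bounded iterates. They show that gradient descent with a single weight-dependent step-size finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2K})$ steps. Our results show that no such guarantee holds for DSGD.

Powell [10] showed that cyclic coordinate minimization can approach a closed loop on which the gradient does not vanish. This cannot happen for DSGD, since its accumulation points are stationary [4, Corollary 3.7]. Patel and Berahas [9] and Varner and Patel [11] construct locally smooth objectives on which gradient methods escape to infinity with non-vanishing gradients and diverging objective values. Like them, we shape a function along the intended trajectory. In our example the objective is a bounded network loss, and every step satisfies a sufficient decrease condition.

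We use two further known ideas. Bounding path length by the decrease of the objective is standard in the analysis of descent methods [1]. Lemma A.1 is an elementary instance of the principle that a tanh network is determined by its output [3].

**Notation.** We follow the setting of [4]. The network has $K\ge2$ layers, and the input and all layers have width $n$. On input $\xi$, its states are $y^0=\xi$ and $y^k=\sigma(w_ky^{k-1})$. The objective is
$$f(w)=\frac1m\sum_{s=1}^m\|y^K(w;\xi_s)-z_s\|_2^2 .$$
The following assumption is in force throughout.

**Assumption 1.1.** The activation $\sigma$ is $C^2$ with $|\sigma|\le1$, and $\alpha=\|\sigma'\|_\infty$ and $\beta=\|\sigma''\|_\infty$ are finite. All entries of the inputs and targets lie in $[-1,1]$.

Fix $q\in\{1,2,\infty\}$. Let $\|\cdot\|$ be the matrix norm induced by the vector $q$-norm, and let $\|\cdot\|_*$ be its dual. Both dominate the modulus of every entry. The duality map $\rho$ satisfies $\|\rho(g)\|=\|g\|_*$ and $\langle g,\rho(g)\rangle=\|g\|_*^2$.

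- For $q=2$, $\rho(g)=\|g\|_*UV^T$, where $g=U\Sigma V^T$ is the singular value decomposition restricted to the nonzero singular values.
- For $q=1$ (respectively $q=\infty$), $\rho(g)$ is $\|g\|_*$ times the matrix that keeps the sign of one entry of largest modulus in each column (respectively row), and is zero elsewhere.

We take $\operatorname{sgn}0=0$, where [4] takes $1$. Both choices give duality maps. The difference matters only in Proposition 2.1 and Theorem 4.1, and only for $q\ne2$.

The bounds of [4] can be written as $p_k=\sqrt{1+L_k}$, where
$$L_K=A_1\alpha^2+A_2\beta,\qquad L_{k-1}=\alpha^2\|w_k\|^2L_k+A_2\beta\prod_{l=k}^K\big(\alpha\|w_l\|\big),\tag{1}$$
with $A_1=2n^{\max\{1,2/q\}}$ and $A_2=4n^{1+1/q}$. Note that $p_K$ is constant.

At each iteration, batch DSGD selects a layer $k$ maximizing the *score* $S_k=\|g_k\|_*/p_k$, with ties broken arbitrarily. It then adds $\Delta w_k=-\rho(g_k)/p_k^2$ to that layer.

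We use one result from [4, Proposition 4.3]: the bilinear form $\partial^2f/\partial w_k^2$ has norm at most $p_k^2$ with respect to $\|\cdot\|$. Since $p_k$ does not depend on $w_k$, Taylor's theorem shows that $f\le f(w(t))$ on the whole segment from $w(t)$ to $w(t+1)$, and that
$$D(t):=f(w(t))-f(w(t+1))\ \ge\ \tfrac12S_k^2=\tfrac12\|g_k\|_*\|\Delta w_k\|\tag{2}$$
for the selected layer $k$. Put $G=f(w(1))\le4n$. Then $\sum_tD(t)\le G$. Since $\|\Delta w_k\|\le S_k$, the Cauchy–Schwarz inequality gives
$$\|w_K(t+1)\|\le\|w_K(1)\|+\sqrt{2Gt}.\tag{3}$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Motivating example

Let $z=(1,0)$ and $\Gamma(\theta)=\big(1-\theta,\sqrt{\theta(1-\theta)}\big)$ for $0<\theta<1$. Then
$$\|\Gamma(\theta)-z\|_2^2=\theta,\qquad \|\Gamma(\theta)\|_2^2=\langle\Gamma(\theta),z\rangle=1-\theta.\tag{4}$$
Suppose that a neuron's outputs on two examples form the vector $\Gamma(\theta)$, and that their targets form $z$. By (4), rescaling these outputs does not change the loss to first order. This allows a signal to pass through later layers without creating a gradient in them.

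Put $\theta(u)=\frac45+\frac1{20\log u}$. Choose a smooth activation satisfying Assumption 1.1 such that:

- $\sigma(0)=0$ and $\sigma(\pm1)=\pm1$, so that $\sigma'(\pm1)=0$;
- $\sigma(u)=u$ on $[\frac1{10},\frac9{10}]$;
- $(\sigma(u),\sigma(-u))=\Gamma(\theta(u))$ for $u\ge3$.

Take width $n=K$ and the $2K$ examples $(\mathbf e_h,\mathbf e_h)$ and $(-\mathbf e_h,0)$, where the $\mathbf e_h$ are the standard basis vectors. Initialize $w_k$ as the identity matrix with its $k$th diagonal entry replaced by $4$.

**Proposition 2.1.** *For this problem, every $k<K$ and all large $t$,*
$$\|g_k(t)\|_*\ge\frac{c}{\big(\log^{(K-k)}t\big)^2},$$
*where $\log^{(r)}$ is the $r$-fold logarithm.*

The proof is in the appendix. Thus, on one fixed problem with few examples, each additional layer costs one more logarithm. The next section shows that an individual layer cannot be substantially slower than this.

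## 3 Convergence in a fixed norm

We begin by comparing the bounds for consecutive layers.

**Lemma 3.1.** *For $2\le k\le K$ we have $p_{k-1}\le(1+\alpha\|w_k\|)\,p_k$. If $\alpha\ge1$ and $\|w_l\|\ge1$ for all $l>k$, then also $p_{k-1}\ge\|w_k\|\,p_k/\sqrt2$.*

*Proof.* By (1), $L_k\ge A_2\beta\prod_{l>k}(\alpha\|w_l\|)$. Hence $L_{k-1}\le(\alpha^2\|w_k\|^2+\alpha\|w_k\|)L_k$, which gives the first claim. Under the further hypotheses, $L_k\ge L_K\ge2$. Therefore $L_{k-1}\ge\|w_k\|^2L_k\ge\|w_k\|^2p_k^2/2$. ∎

**Theorem 3.2.** *Let $1\le i<K$ and $I\subseteq\{i,i+1,K\}$. For $0<\varepsilon\le1$,*
$$\tau_I(\varepsilon)\le\exp^{(K-i)}(C/\varepsilon).$$
*The constant $C$ depends only on $K,n,q,\alpha,\beta$ and the norms of the initial weights. In particular, it does not depend on the training set.*

The proof is in the appendix. Applying the theorem from an arbitrary iterate onward gives the following.

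**Corollary 3.3.** *At every depth, $\liminf_t\|g_k(t)\|_*=0$ for each layer $k$. If $K\le3$, then $\liminf_t\|\nabla f(w(t))\|_2=0$, and DSGD reaches an $\varepsilon$-stationary point within $\exp^{(K-1)}(C/\varepsilon)$ iterations.*

**Remark 3.4.** Suppose we keep the same updates but select the layer with the largest $\|g_k\|_*$. Inequality (2) still holds. While this largest gradient exceeds $\varepsilon$, the weights therefore travel a total distance of at most $2G/\varepsilon$. So $p_k=O(\varepsilon^{1-K})$, and an $\varepsilon$-stationary point is reached in $O(\varepsilon^{-2K})$ steps, the rate of [6]. The lower bounds below thus depend on selecting the layer by its guaranteed decrease.

## 4 Lower bounds for networks with multiple layers

### 4.1 The tower is attained by tanh networks

The example of Section 2 used a specially constructed activation. The same effect can be produced by the training data alone, and it then matches Theorem 3.2 up to the constant at the top of the tower.

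**Theorem 4.1.** *Let $1\le i<K$, $q\in\{1,2,\infty\}$, $\sigma=\tanh$ and $n=2(K-i+1)$. There are an initial point $w(1)$ and a constant $c>0$ with the following property. For every sufficiently small $\varepsilon$, there is a finite training set satisfying Assumption 1.1 for which*
$$\tau_{\{i\}}(\varepsilon)\ge\exp^{(K-i)}(c/\varepsilon).$$

The proof, given in the appendix, uses one sub-network for each layer $h\ge i$. One group of examples confines all weights of this sub-network except a single weight in layer $h$. A second group rewards the growth of that weight.

### 4.2 Divergence of the gradient

**Theorem 4.2.** *There are a $C^\infty$ activation with all derivatives bounded and a training set of two examples, satisfying Assumption 1.1 with $n=1$, for which the following holds. Whenever $i\ge1$ and $i+2\le j\le K-1$, there is a nonempty open set of initial points from which*
$$\max\{|g_i(t)|,|g_j(t)|\}\ge c\,t^{1/32}\quad\text{for all large }t.$$
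*In particular, for every $K\ge4$ the gradient can tend to infinity along the iterates of DSGD.*

In the construction, only the weights in layers $i+1$, $j$ and $K$ move. The first increases to infinity and forces the product $w_jw_K$ through a sequence of ever higher spikes. During a spike, $g_i$ is large. The output weight $w_K$ grows on the way up, but only $w_j$ shrinks on the way down. Between spikes $w_j$ is therefore tiny, which makes $g_j$ large. The details are in the appendix.

These results prove the table in the introduction. Let $i=\min I$. If $I=\{K\}$, then (2) gives $\tau_I(\varepsilon)\le1+2Gp_K^2/\varepsilon^2$. If $i<K$ and $I\subseteq\{i,i+1,K\}$, then Theorems 3.2 and 4.1 apply, since $\tau_I\ge\tau_{\{i\}}$. Any other $I$ contains a layer $j$ with $i+2\le j\le K-1$. Starting from a sufficiently late iterate in Theorem 4.2 then gives $\tau_I(1)=\infty$.

## 5 Discussion

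The local norms of DSGD yield a convergence exponent that is independent of depth. In a fixed norm, depth determines the height of a tower of exponentials. From four layers on, convergence in the local norms is even compatible with a gradient that tends to infinity.

These are worst-case statements about the batch algorithm with its prescribed step-size. Theorem 4.1 uses a structured initial point and training sets that grow very quickly as $\varepsilon\to0$. Proposition 2.1 and Theorem 4.2 use small fixed training sets, but constructed, non-monotone activations. We do not know whether the gradient can tend to infinity for the tanh or logistic activation on a fixed finite training set.

## Appendix: Proofs of main results

### A.1 Proof of Proposition 2.1

Suppose that each $w_k$ is diagonal, with $(w_k)_{kk}=x_k\ge4$ and all other diagonal entries equal to $1$. On the two examples with index $h$, only the $h$th neuron of each layer has a nonzero state or a nonzero back-propagated error. Hence all off-diagonal derivatives vanish.

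The pair of states of this neuron is $(1,-1)$ before layer $h$, and $\Gamma(\theta(x_h))$ from layer $h$ on. The derivative with respect to $(w_k)_{hh}$ vanishes for $k<h$, because $\sigma'(\pm1)=0$. It vanishes for $k>h$, because it is a multiple of $\langle\Gamma-z,\Gamma\rangle=0$. So $g_k$ has a single nonzero entry,
$$(g_k)_{kk}=\frac{\theta'(x_k)}{2K}=-\frac1{40K\,x_k\log^2x_k}.$$
The form of the weights is therefore preserved, and each $x_k$ is nondecreasing. Since $G<\frac12$, every step has length at most $1$.

We have $\alpha\ge1$ and $\|w_k\|=x_k$. By Lemma 3.1, a layer $k<K$ can be selected only when $x_k\log^2x_k\le\sqrt2\log^2x_{k+1}$. One step at most doubles the left side. Starting from $x_k=x_{k+1}=4$, induction gives
$$x_k\log^2x_k\le4\log^2x_{k+1}\quad\text{at all times.}$$
By (3), $\log x_K\le C\log t$ for large $t$. Downward induction on $k$ gives $\log x_{k+1}\le C\log^{(K-k)}t$. Finally, $\|g_k\|_*\ge1/(160K\log^2x_{k+1})$. ∎

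### A.2 Proof of Theorem 3.2

Write $\tau=\tau_I(\varepsilon)$ and assume $\tau>1$. Put $\zeta_k=1+\alpha\|w_k\|$, $Z_i=1$ and $Z_k=\zeta_{i+1}\cdots\zeta_k$ for $k>i$. For $j\in I$ and $k>i$ we have
$$p_j\le p_KZ_kp_k.$$
For $j\in\{i,i+1\}$ this follows from Lemma 3.1, since $j\le k$. For $j=K$ it holds because $Z_kp_k\ge1$.

At a time $t<\tau$, some $j\in I$ has $\|g_j\|_*>\varepsilon$. Hence
$$\max_lS_l\ge\frac{\varepsilon}{p_KZ_kp_k}\qquad\text{for every }k>i.\tag{5}$$
If a layer $k>i$ is selected at this time, then $\|g_k\|_*\ge\varepsilon/(p_KZ_k)$. By (2),
$$\log\zeta_k(t+1)-\log\zeta_k(t)\le\frac{\alpha\|\Delta w_k\|}{\zeta_k}\le\frac{2\alpha D(t)}{\zeta_k\|g_k\|_*}\le2\alpha p_K\frac{Z_{k-1}(t)}{\varepsilon}D(t).$$

Let $Q_k=\sup_{t<\tau}Z_k(t)/\varepsilon$, so that $Q_k\ge Q_i=1/\varepsilon\ge1$. Summing the last inequality over the updates of layer $k$ gives
$$Q_k\le Q_{k-1}\,\zeta_k(1)\exp(2\alpha p_KG\,Q_{k-1})\le\exp(CQ_{k-1}).$$
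Thus $Q_K\le\exp^{(K-i)}(C/\varepsilon)$.

By (5) with $k=K$ and by (2), every step before $\tau$ lowers $f$ by at least $1/(2p_K^4Q_K^2)$. Hence $\tau\le1+2Gp_K^4Q_K^2$, and enlarging $C$ completes the proof. ∎

### A.3 Proof of Theorem 4.1

All constants in this proof are independent of $\varepsilon$.

**Step 1: an invariant wiring.** Split the neurons of layers $0,\dots,K$ into $J=K-i+1$ blocks, indexed by $h=i,\dots,K$. Each block has a *main* and an *extra* neuron in every layer. In block $h$, call all main neurons and the extra neuron of layer $h$ *active*. A *wire* joins two active neurons of the same block in consecutive layers. All other weights are initially zero.

Let $x_h$ be the weight on the wire entering the active extra neuron of block $h$. Let $\phi_h$ be the vector of the other wire weights of that block. Each example will belong to one block. Its input is a number $\xi\in(0,1]$ on the main input neuron of that block, and its target is supported on the block's active outputs.

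Since $\tanh0=0$, an example produces nonzero states and back-propagated errors only at active neurons of its own block. So $g_k$ is supported on the wires. It is block diagonal, and each block is supported on a single row or column. For $q=2$, the duality map multiplies each nonzero block by a positive number. For $q\in\{1,\infty\}$, it retains the signs of some entries and sets the others to zero. In all cases the weights off the wires stay zero, and $x_h$ does not decrease when $\partial f/\partial x_h\le0$.

**Step 2: confining the weights $\phi_h$.** Let $U_h$ be the open cube of vectors $\phi_h$ with entries in $(\frac12,\frac32)$. For $\phi_h\in\overline U_h$, the state $s$ of the main neuron in layer $h-1$ satisfies $c\xi\le s\le C\xi$. The active extra neuron has state $\tanh(x_hs)$.

Let $F_h(\xi;\phi_h)$ be the vector of active outputs when this last state is replaced by $1$, and let $\mathbf 1$ be the all-ones vector. By Lemma A.1 below, each $\phi_h\in\partial U_h$ admits an input $\xi\in[\frac12,1]$ with $F_h(\xi;\phi_h)\ne F_h(\xi;\mathbf 1)$. By compactness, there are finite sets $\Xi_h\subset[\frac12,1]$ and a number $\delta\in(0,1]$ such that
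$$\Phi_h^\infty(\phi_h):=\frac1{|\Xi_h|}\sum_{\xi\in\Xi_h}\|F_h(\xi;\phi_h)-F_h(\xi;\mathbf 1)\|_2^2\ge\delta\quad\text{on }\partial U_h.$$

The *anchors* of block $h$ are the examples with input $\xi\in\Xi_h$ and target $F_h(\xi;\mathbf 1)$. Let $\Phi_h$ be their mean loss. Since $s\ge c$ on the anchors, for $\phi_h\in\overline U_h$ and $x_h\ge2$ we have
$$|\Phi_h-\Phi_h^\infty|+|\partial\Phi_h/\partial x_h|\le Ce^{-cx_h}.\tag{6}$$

**Step 3: rewarding the growth of $x_h$.** A *probe* is an example whose target is $1$ on every active output of its block. Let $\phi_h\in\overline U_h$ and $x_h\ge2$, and write $\eta=\tanh(x_hs)$. Exactly one output $Y$ depends on $\eta$; when $h=K$ it is $\eta$ itself. The negative of the derivative of the probe's loss with respect to $x_h$ is
$$2(1-Y)\,\frac{\partial Y}{\partial\eta}\,s\,\operatorname{sech}^2(x_hs).$$
This is always positive. If $x_h\xi\le1$, all pre-activations are bounded by a constant, so it is at least $c\xi$.

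Let $R_i,\dots,R_K\ge2$ be numbers to be chosen later, and put $N_h=\lceil\log_2R_h\rceil$. Choose rational probability distributions on the probes with inputs $2^{-r}$, $1\le r\le N_h$, as follows:

- for $h>i$, input $2^{-r}$ has probability at least $2^{-r-1}+1/(2N_h)$;
- for $h=i$, input $2^{-r}$ has probability at least $2^{-r-1}$, and input $2^{-N_i}$ has an additional probability $\frac12$.

Let $\Psi_h\in[0,2]$ be the expected probe loss. For $2\le x_h\le R_h$, consider the probe with $r=\lceil\log_2x_h\rceil$, and for $h=i$ also the probe with $r=N_i$. They give
$$-\frac{\partial\Psi_h}{\partial x_h}\ge c\Big(\frac1{x_h^2}+\frac1{x_h\log R_h}\Big)\quad(h>i),\qquad-\frac{\partial\Psi_i}{\partial x_i}\ge c\Big(\frac1{x_i^2}+\frac1{R_i}\Big).\tag{7}$$

Fix a rational $\gamma\in(0,\delta/(20J)]$. Repeating examples as needed, we obtain a finite training set with
$$f=\frac1J\sum_{h=i}^K\big((1-\gamma)\Phi_h+\gamma\Psi_h\big).$$
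Choose $x_0\ge2$ so large that, for $x_h\ge x_0$, the right side of (6) is at most $\delta/(10J)$ and at most $\gamma$ times the term $c/x_h^2$ in (7). Initialize with $\phi_h=\mathbf 1$ and $x_h=x_0$. This point does not depend on the $R_h$.

Let $\Omega$ be the set of weights supported on the wires with $\phi_h\in U_h$ and $x_h\ge x_0$ for all $h$. Initially $Jf\le\delta/5$, so $G\le1$. At any point of $\overline\Omega$ where some $\phi_h$ lies on $\partial U_h$,
$$Jf\ge\tfrac12\cdot\tfrac9{10}\delta>\delta/5.\tag{8}$$
By (6) and (7), there is a constant $c_0>0$ such that, at all points of $\Omega$ with $x_h\le R_h$ for every $h$,
$$\frac{\partial f}{\partial x_h}<0\ \ (h\ge i),\qquad\|w_h\|\,\|g_h\|_*\ge\frac{c_0}{\log R_h}\ \ (h>i),\qquad\|g_i\|_*\ge\frac{c_0}{R_i}.\tag{9}$$

**Step 4: the trajectory.** Put $\Lambda=6/c_0$, $R_i=c_0/(2\varepsilon)$ and $R_{h+1}=\exp(R_h/\Lambda)$. For small $\varepsilon$, every $R_h$ is at least $\max\{8,2\|w_h(1)\|\}$. We claim that for all $t\le R_K$,
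$$w(t)\in\Omega\quad\text{and}\quad\|w_h(t)\|\le R_h\quad(i\le h\le K).$$

Suppose this holds up to time $t$. Then (9) holds up to time $t$, so by Step 1 no $x_h$ decreases in the next update. The loss is at most $G$ along the update segment, so by (8) no $\phi_h$ reaches $\partial U_h$. Thus $w(t+1)\in\Omega$.

Whenever a layer $h$ with $i\le h<K$ is selected at one of these times, $S_h\ge S_{h+1}$. Lemma 3.1 and (9) then give
$$\|g_h\|_*\ge\frac{\|w_{h+1}\|\,\|g_{h+1}\|_*}{\sqrt2}\ge\frac{c_0}{\sqrt2\log R_{h+1}}=\frac6{\sqrt2\,R_h}.$$
By (2), this layer has travelled a total distance of at most $\sqrt2\,GR_h/3<R_h/2$. So $\|w_h(t+1)\|\le R_h$. For the last layer, (3) gives $\|w_K(t+1)\|\le R_K/2+\sqrt{2R_K}\le R_K$. This proves the claim.

By (9), $\|g_i(t)\|_*\ge2\varepsilon$ for all $t\le R_K$. With $c=c_0/(4\Lambda)$ and $\varepsilon$ small, induction on $h$ gives $R_h\ge2\Lambda\exp^{(h-i)}(c/\varepsilon)$. Hence
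$$\tau_{\{i\}}(\varepsilon)>R_K=\exp(R_{K-1}/\Lambda)\ge\exp^{(K-i)}(c/\varepsilon).\qquad∎$$

### A.4 Proof of Theorem 4.2

**Step 1: the activation and the data.** We define functions $\lambda(b)$ and $\psi(b)$ for large $b$. Let $B$ be a large power of two and put $\ell=B^{1/4}$. On $[B,2B]$ use the table below. Each arrow denotes a monotone transition, obtained by rescaling one fixed smooth step function that is flat at both ends.

| Interval | $\lambda$ | $\psi$ |
|---|---|---|
| $[B,B+\ell]$ | $3\log B\to6\log B$ | $B^{-1/2}$ |
| $[B+\ell,B+2\ell]$ | $6\log B\to3\log(2B)$ | $B^{-1/2}$ |
| $[B+2\ell,B+3\ell]$ | $3\log(2B)$ | $B^{-1/2}\to B^{-2}$ |
| $[B+3\ell,2B-\ell]$ | $3\log(2B)$ | $B^{-2}$ |
| $[2B-\ell,2B]$ | $3\log(2B)$ | $B^{-2}\to(2B)^{-1/2}$ |

Both functions are smooth, and all their derivatives of positive order tend to zero. Moreover,
$$b^3/8\le e^{\lambda(b)}\le b^6,\qquad b^{-2}\le\psi(b)\le2b^{-1/2},\qquad\int_B^{2B}\psi=O(B^{-1/4}).\tag{10}$$
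So $\psi$ is integrable at infinity. With $\Gamma$ as in Section 2, set
$$\theta(b)=\tfrac45+\int_b^\infty\psi,\qquad H(b)=e^{-\lambda(b)}\,\Gamma(\theta(b)).$$
Fix a smooth $\sigma$, with $|\sigma|\le1$ and all derivatives bounded, such that:

- $\sigma(u)=u+u^2$ for $|u|\le\frac1{20}$;
- $\sigma(u)=u$ for $\frac1{10}\le|u|\le\frac9{10}$;
- $\sigma'(2)=4$, so that $\alpha\ge4$;
- $(\sigma(b/2),\sigma(-b/2))=H(b)$ for all large $b$.

The two examples are $(\frac12,1)$ and $(-\frac12,0)$. If $y\in\mathbb R^2$ lists the two outputs, then $f=\frac12\|y-z\|_2^2$ with $z=(1,0)$. Products, quotients and functions of vectors are taken componentwise below.

**Step 2: the open set.** Call a layer *idle* if it is not one of $i+1,j,K$. For positive weights, put
$$b=w_1\cdots w_{i+1},\quad v=w_{i+2}\cdots w_K,\quad E=\log v-\lambda(b),\quad e_k=w_kg_k,\quad M_k=w_kp_k.$$
Then $S_k=|e_k|/M_k$, and an update of layer $k$ multiplies $w_k$ by $1-e_k/M_k^2$. Define also
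$$\mu=\frac52\,\alpha^{i+1-j}\,\frac{w_1\cdots w_i}{w_{i+2}\cdots w_{j-1}},$$
which depends only on idle weights. Let $\Omega$ be the open set of positive weights for which every idle weight lies in $(1,1+\frac1{4K})$ and
$$b>b_0,\qquad|E|<2\mu\psi(b),\qquad M_j<M_K.\tag{11}$$
We take $b_0$ large. All $O(\cdot)$ and $o(\cdot)$ terms refer to $b\to\infty$ and are uniform on $\Omega$.

Any product of distinct idle weights lies in $[1,1.3]$, so $\mu$ lies between positive constants. By (10) and (11),
$$v=(1+o(1))e^{\lambda(b)},\qquad1/v=O(b^{-3})=o(\psi).$$
By (1), $p_j^2\ge\alpha^2w_K^2L_K\ge w_K^2p_K^2$. So $M_j<M_K$ forces $w_j<1$, and hence $w_K\ge v/2$. All the products $w_k\cdots w_K$ therefore tend to infinity, and (1) gives
$$M_k=(1+o(1))\sqrt{L_K}\,\alpha^{K-k}\,w_k\cdots w_K\quad(k<K),\qquad w_K\le M_K\le\sqrt{2L_K}\,w_K.\tag{12}$$

The set $\Omega$ is nonempty. To see this, fix the idle weights and a sufficiently small constant $w_j$, take $b$ large, and choose $w_K$ so that $E=0$. Then (1) gives $M_j/M_K\le Cw_j<1$.

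**Step 3: the derivatives on $\Omega$.** Let $u_k\in\mathbb R^2$ be the pair of pre-activations in layer $k$. Layers $1,\dots,i$ operate where $\sigma(u)=u$, so layer $i+1$ outputs $H(b)$. For $i+1<k<K$, the vector $u_k$ is positive and $O(1/v)$. Consequently
$$u_K=e^E\,\Gamma(\theta(b))+O(1/v)=\big(\tfrac15,\tfrac25\big)+o(1),$$
and so $y=u_K$.

For small $u>0$, let $\chi(u)=u\sigma'(u)/\sigma(u)=1+u+O(u^2)$. The chain rule gives
$$e_k=\Big\langle y-z,\ y\prod_{l=k}^{K-1}\chi(u_l)\Big\rangle\qquad(k>i+1).\tag{13}$$
By (4), $\langle e^E\Gamma-z,e^E\Gamma\rangle=(1-\theta)e^E(e^E-1)$. Hence
$$e_k=\big(\tfrac15+o(1)\big)E+O(1/v)\qquad(k>i+1).\tag{14}$$

We also need the small difference between $e_j$ and $e_K$. For $j\le l<K$ we have $u_l=(1+o(1))\,y/(w_{l+1}\cdots w_K)$. At $y=(\frac15,\frac25)$ we have $\langle y-z,y^2\rangle=\frac4{125}$. So (13) gives
$$e_j-e_K=\Big(\frac4{125}+o(1)\Big)\sum_{l=j}^{K-1}\frac1{w_{l+1}\cdots w_K}\ge\frac1{50\,w_K}.\tag{15}$$

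For $k\le i+1$ we have $e_k=b\,\partial f/\partial b$. Since $H'/H$ is bounded,
$$\frac{\partial y}{\partial b}=y\,\frac{H'}{H}\prod_{l=i+2}^{K-1}\chi(u_l)=-e^E\big(\lambda'\,\Gamma(\theta)+\psi\,\Gamma'(\theta)\big)+O(1/v).$$
By (4), $\langle\Gamma-z,\Gamma'\rangle=\frac12$. Also $\langle y-z,\Gamma\rangle=O(\psi)$ and $\lambda'=o(1)$. Therefore
$$e_k=-\big(\tfrac12+o(1)\big)\,b\,\psi\qquad(k\le i+1).\tag{16}$$

Combining (12), (14) and (16), and using $M_j<M_K$, we obtain
$$5M_jS_{i+1}=(\mu+o(1))\psi,\qquad5M_jS_j=|E|+o(\psi),\qquad5M_jS_K\le|E|+o(\psi).\tag{17}$$

**Step 4: $\Omega$ is invariant.** First, no idle layer is selected. For $k\le i$ we have $e_k=e_{i+1}\neq0$ and $M_k\ge2.5M_{i+1}$. For idle $k>i+1$, (11) and (12) give $M_k\ge2.5M_j$, since $\alpha/\sqrt2>2.5$. Then $5M_jS_k\le(0.8\mu+o(1))\psi$. In both cases $S_k<S_{i+1}$.

Suppose layer $i+1$ is selected. By (17), $|E|\le(\mu+o(1))\psi$. By (12) and (16), the update increases $b$ by $O(\psi/v^2)$. So $E$ and $\psi$ change by $o(\psi)$, while $M_j$ and $M_K$ do not change. Thus (11) is preserved.

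Suppose instead that a layer $k\in\{j,K\}$ is selected. By (17), $|E|\ge(\mu-o(1))\psi$, so by (14) both $e_j$ and $e_K$ equal $(\frac15+o(1))E$. The update adds $\log(1-e_k/M_k^2)$ to $E$. It therefore multiplies $E$ by a factor that is less than $1$ and equal to $1-o(1)$. The first two conditions in (11) are preserved, $E$ keeps its sign, and
$$|E|\ge\tfrac12\mu\psi\quad\text{after the update.}\tag{18}$$
It remains to check the condition $M_j<M_K$. There are three cases.

1. *$E>0$.* By (15), $e_j>e_K>0$. Since $M_j<M_K$, the selected layer is $j$. It decreases, and so does $M_j/M_K$.
2. *$E<0$ and $k=K$.* The weight $w_K$ increases. By (1), $p_j^2$ is a quadratic polynomial in $w_K$ with nonnegative coefficients. Hence $M_j/M_K=w_jp_j/(w_Kp_K)$ does not increase.
3. *$E<0$ and $k=j$.* From $S_j\ge S_K$, (15) and $e_K=o(1)$, we get
$$\frac{M_j}{M_K}\le\frac{|e_j|}{|e_K|}\le1-\frac1{50\,w_K|e_K|}\le1-\frac1{w_K}.$$
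The update increases this ratio by $|e_j|/(M_jM_K)=o(1/w_K)$, so it stays below $1$.

Thus $\Omega$ is invariant. We have also shown that $b$ and $w_K$ never decrease, and that $v$ decreases only when $E>0$.

**Step 5: growth of $b$.** By (10), (12) and (17), $S_{i+1}\ge c\psi/v\ge cb^{-8}$. Since $b$ is nondecreasing, summing (2) gives $c\,t\,b(t)^{-16}\le G$. Hence
$$b(t)\ge c\,t^{1/16}.\tag{19}$$

**Step 6: one of the two gradients is always large.** Consider a time $t$ with $B\le b(t)<2B$, where $B>b(1)$ is a large power of two. If $b(t)<B+2\ell$, then $\psi=B^{-1/2}$, and (16) gives $|g_i(t)|\ge cB^{1/2}$.

Otherwise, let $t_1<t_2\le t$ be the first times at which $b\ge B+\ell$ and $b\ge B+2\ell$. The steps in $b$ are $o(1)$, so
$$v(t_1)=(1+o(1))B^6,\qquad v(t_2)=(8+o(1))B^3,\qquad v(t)=(8+o(1))B^3.$$
Since $w_K$ never decreases, $w_K(t)\ge v(t_1)/2$. Therefore
$$w_j(t)\le v(t)/w_K(t)=O(B^{-3}).$$

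Some update between $t_1$ and $t_2$ lowers $v$. By (18), it leaves $E\ge\frac12\mu B^{-2}$. This inequality persists until time $t$. Indeed, updates of layer $i+1$ do not lower $E$, because $\lambda$ is nonincreasing on $[B+\ell,2B]$, and the other updates keep $E$ positive and obey (18).

By (14), $e_j(t)\ge cB^{-2}$, and so $|g_j(t)|=e_j(t)/w_j(t)\ge cB$.

In both cases $\max\{|g_i(t)|,|g_j(t)|\}\ge c\,b(t)^{1/2}$. Together with (19), this proves the theorem. ∎

## Auxiliary results

**Lemma A.1.** *Let $F=\varphi_K\circ\dots\circ\varphi_1$, where $\varphi_k(s)=\tanh(a_ks+b_k)$ and $a_k>0$. Suppose that $b_k=0$ except possibly at one prescribed index $k_0$. Then the restriction of $F$ to any nondegenerate interval determines all $a_k$ and $b_k$.*

*Proof.* Put $F_k=\varphi_K\circ\dots\circ\varphi_k$, and let $F_{K+1}$ be the identity. Each $F_k$ is real analytic on $\mathbb R$ and has a positive derivative. In particular, the given restriction determines $F_1$.

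Suppose that $F_k$ is known. As $s\to+\infty$,
$$F_k'(s)=F_{k+1}'(\varphi_k(s))\,\varphi_k'(s)=(C+o(1))\,e^{-2a_ks}$$
for some $C>0$, which determines $a_k$. If $k=k_0$, then $F_{k+1}$ is odd and strictly increasing. So $-b_k/a_k$ is the unique zero of $F_k$, which determines $b_k$.

Thus $\varphi_k$ is known. This determines $F_{k+1}$ on $(-1,1)$, and by analyticity on $\mathbb R$. The lemma follows by induction on $k$. ∎
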